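# Approximation Order of Feedforward Neural Networks Synthesized from Dyadic Sigmoid Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how fast the sigmoid wavelet networks of Pati and Krishnaprasad converge in $L^2(\mathbb R)$ when the coarsest dilation is fixed, finer dyadic dilations are added, and the output weights are chosen optimally. Let $q$ be the slope of the sigmoid and $b$ the translation stepsize. Assume that $2/b$ is an integer, so that wavelets share their neurons, and that $qb\le1$. It is shown that the approximation order is
$$\frac{2\pi^2}{3qb\ln 2},$$
up to an explicit error which is exponentially small in $1/(qb)$. For $q=2$, $b=1/2$ it lies between $9.47$ and $9.65$, whereas truncating the frame expansion gives order at most two. The lower bound on the order comes from an explicit synthesis procedure. The upper bound limits the convergence for every nonzero target with spectrum in $|\omega|\le\pi/b$, whatever the output weights. The same method applies to stationary multilevel approximation by Gaussians whose standard deviation is at least the grid spacing.

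## 1 Introduction

Pati and Krishnaprasad [12] combine three sigmoids into a mother wavelet and use its dilates and translates as the hidden layer of a network. Their synthesis procedures improve an approximation by adding dilations, and find the output weights by least squares. The rate of improvement is left open. Each dilation brings its own aliasing error, but it can also cancel the aliasing of the coarser ones. How much cancellation is possible?

Put $\lambda=2\pi^2/(qb)$. For dyadic dilations, with $2/b$ an integer and $qb\le1$, we prove that the approximation order $\sigma$ of Definition 2.1 satisfies
$$\frac{\lambda}{3\ln2}-2e^{-\lambda/4}\ \le\ \sigma\ \le\ \frac{\lambda}{3\ln2}+4e^{-\lambda/6}. \tag{1}$$

Approximation by the translates of one dilation is well understood [2, 10]. Bases for spaces of any prescribed smoothness can be built from dilates and translates of one smooth, rapidly decaying function [7]. A high order is therefore to be expected on a fine enough lattice, but such results do not say which order a given lattice has. Optimal Sobolev rates are also known for networks with prescribed hidden parameters [11, 5, 9, 1]. There the hidden layer is chosen afresh for each network size.

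The closest sharp result we know is a consequence of Seip's density theorem [13]. The dyadic system whose generator has Fourier transform $\xi^re^{-\lambda\xi}$, $\xi>0$, with $r>0$, is a frame for the Hardy space exactly when $r<\lambda/\ln2$. That theorem concerns analytic signals. For real networks, aliasing between positive and negative frequencies produces the factor $1/3$ in (1).

The closest multilevel results are due to Hubbert and Levesley. They proved that multilevel Gaussian *convolution* converges faster than any power for very smooth targets [6]. For the discrete scheme they obtained an error bound with a decaying part and a very small but growing remainder [8]. We show that the discrete scheme cannot converge faster than a fixed power on the low-frequency sinusoids they consider, even if its coefficients are replaced by optimal ones.

In Section 2 we define the networks and examine the weights supplied by the frame expansion. Section 3 gives a synthesis procedure which proves the left inequality in (1). In Section 4 we construct functions orthogonal to the entire network, prove the right inequality, and treat Gaussians. Two elementary estimates are deferred to the Appendix.

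## 2 Sigmoid Wavelet Networks

### 2.1 Definitions Pertaining to Approximation Order

As in [12], let
$$s(x)=(1+e^{-qx})^{-1},\qquad \psi(x)=s(x+2)-2s(x)+s(x-2),\qquad \psi_{mn}(x)=2^{n/2}\psi(2^nx-mb).$$
Let $W_n$ be the closed span of $\{\psi_{mn}\}_{m\in\mathbb Z}$ in $L^2(\mathbb R)$, and let $V_J$ be the closure of $W_0+\dots+W_{J-1}$. The least squares error with $J\ge1$ dilations is
$$E_J(f)=\inf_{v\in V_J}\|f-v\|.$$
We allow complex weights, which gain nothing for real targets.

**Definition 2.1** *The approximation order $\sigma$ is the supremum of those $r\ge0$ for which there is a constant $C$ such that $E_J(f)\le C2^{-rJ}\|f\|_{H^r}$ for all $J$ and all $f$ in the Sobolev space $H^r(\mathbb R)$.*

Unless otherwise stated we assume
$$k=2/b\ \text{ is an integer},\qquad qb\le1. \tag{2}$$
The frames verified numerically in [12] have $q=2$ and $b\le0.57$. All of them with $2/b$ an integer satisfy (2). Under (2) we have $\lambda\ge2\pi^2$, and we write
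$$\varepsilon=e^{-\lambda/4}<0.0072,\qquad \delta=e^{-\lambda/6}<0.0373,$$
$$\sigma_0=\frac{\lambda}{3\ln 2},\qquad \sigma_-=\sigma_0-2\varepsilon,\qquad \sigma_+=\sigma_0+4\delta .$$
Constants $C$ may depend on $q$, $b$ and $r$, but not on $J$.

From now on we take $b$ as the unit of length. Then $s$ has slope $qb$, $\psi(x)=s(x+k)-2s(x)+s(x-k)$, and the neurons are $s(2^nx-m)$. There are $2^J-1$ of them per unit length. With $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$, the band $|\omega|\le\pi/b$ becomes $|\xi|\le1/2$. Since $\widehat{s'}(\xi)=\lambda\xi/\sinh\lambda\xi$,
$$\hat\psi(\xi)=\frac{2i\lambda}{\pi}\sin^2(\pi k\xi)\,w(\xi),\qquad w(\xi)=\frac1{\sinh\lambda\xi}. \tag{3}$$

By [2, Theorem 2.14], a function $v\in L^2$ lies in the closed span of the integer translates of $\phi\in L^2$ if and only if $\hat v=\tau\hat\phi$ for a measurable 1-periodic $\tau$. The factor $\sin^2(\pi k\xi)$ is 1-periodic and nonzero almost everywhere, so
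$$W_n=\{v\in L^2:\ \hat v(\xi)=\tau(\xi)\,w(2^{-n}\xi),\ \ \tau\text{ of period }2^n\}. \tag{4}$$

**Remark:** Untying the weights within a wavelet gains nothing. If a finite combination of the neurons $s(2^nx-m)$, $0\le n<J$, lies in $L^2$, its transform has the form $\sum_n\tau_n(\xi)w(2^{-n}\xi)$ with $\tau_n$ of period $2^n$. Multiplying by the indicator of $\{\operatorname{dist}(\xi,\mathbb Z)>\eta\}$ and letting $\eta\to0$ shows that it lies in $V_J$.

### 2.2 Weights From the Frame Expansion

Theorem 4.1 of [12] uses the weights $\langle f,S^{-1}\psi_{mn}\rangle$, where $S$ is the frame operator. These give order at most two, even when all coarser dilations are retained.

**Proposition 2.1** *Suppose that $2/b$ is an integer and $\{\psi_{mn}\}_{m,n\in\mathbb Z}$ is a frame. For nonzero $f\in L^2$, let $R_J=f-\sum_{n<J}\sum_m\langle f,S^{-1}\psi_{mn}\rangle\psi_{mn}$. Then $\liminf_{J\to\infty}4^J\|R_J\|>0$.*

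*Proof.* Put $u=S^{-1}f$. Then
$$\|R_J\|\,\|u\|\ge\langle R_J,u\rangle\ge\sum_m|\langle u,\psi_{mJ}\rangle|^2=\int_{|\xi|<2^{J-1}}\Big|\sum_l\hat u(\xi+2^Jl)\,\overline{\hat\psi(2^{-J}\xi+l)}\Big|^2d\xi .$$
Fix a bounded interval on which $\hat u$ is not almost everywhere zero. By (3), on this interval $2^J\hat\psi(2^{-J}\xi)$ tends uniformly to a nonzero multiple of $\xi$, while $\hat\psi(2^{-J}\xi+l)=O(4^{-J}e^{-\lambda|l|})$ for $l\neq0$. Thus $2^J$ times the inner sum converges there in $L^2$ to a nonzero multiple of $\xi\hat u(\xi)$. ∎

## 3 Synthesis of Networks by Cancellation of Aliasing

The procedure of this section is a residual correction scheme, in the manner of Floater and Iske [4]. Its distinguishing feature is that each dilation after the first corrects just one octave.

### 3.1 Network Synthesis

Let $D_0=[-\frac12,\frac12)$ and $D_n=2^nD_0\setminus2^{n-1}D_0$ for $n\ge1$. For $h\in L^2(D_n)$ define its *aliases* by
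$$(\mathcal A_nh)(\xi+2^nl)=h(\xi)\,\frac{w(2^{-n}\xi+l)}{w(2^{-n}\xi)},\qquad \xi\in D_n,\ l\ne0,$$
and set $\mathcal A_nh=0$ elsewhere. In particular $\mathcal A_nh$ vanishes on $D_0\cup\dots\cup D_n$. We have
$$w(t)/w(\theta)\le e^{-\lambda(t-\theta)},\qquad 0<\theta\le\tfrac12,\quad t\ge1-\theta. \tag{5}$$
Hence $\mathcal A_nh\in L^2$, and by (4), $h+\mathcal A_nh$ is the transform of an element of $W_n$.

**Synthesis Algorithm:**

**Step I** Set $f_0=f$.

**Step II** For $n=0,\dots,J-1$, put $h_n=\hat f_n1_{D_n}$, define $v_n\in W_n$ by $\hat v_n=h_n+\mathcal A_nh_n$, and set $f_{n+1}=f_n-v_n$.

**Step III** Output $v_0+\dots+v_{J-1}$.

The error is $f_J$. By induction, $\hat f_n$ vanishes on $D_0\cup\dots\cup D_{n-1}$.

The constant in (1) can already be seen here. A frequency in $D_n$, $n\geq1$, has relative size $\theta=2^{-n}|\xi|\in[\frac14,\frac12]$. Its largest alias is damped by about $e^{-\lambda(1-2\theta)}$ and falls in $D_{n+1}$, at relative size $(1-\theta)/2$. This map contracts to $\theta=1/3$, where the damping is $e^{-\lambda/3}=2^{-\sigma_0}$.

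### 3.2 Analysis of the Error

Let $L(t)$, $t>0$, be the piecewise linear interpolant of $\log_2t$ at the powers of two. It is concave, $L(2t)=L(t)+1$, and $L(t)\le t-1$. For $\frac14\le\theta\le\frac12$,
$$L(\theta)=4\theta-3,\qquad L(1-\theta)=-2\theta. \tag{6}$$
Put $\Omega(\xi)=e^{\lambda L(|\xi|)/3}$ and $\|h\|_*=\sum_{n\ge1}\|\Omega h\|_{L^2(D_n)}$. On $D_n$, $n\ge1$, we have $2^{\sigma_0(n-2)}\le\Omega\le2^{\sigma_0(n-1)}$.

**Lemma 3.1** *If $n\ge1$ and $h\in L^2(D_n)$, then $\|\mathcal A_nh\|_*\le K\|h\|_*$, where $K=1+1.01\varepsilon$.*

*Proof.* Split $\mathcal A_nh$ along the branches $\xi\mapsto\xi+2^nl\operatorname{sgn}\xi$, $l\neq0$. Each branch is injective, preserves measure, and maps $D_n$ into a single octave $D_{n'}$. With $\theta=2^{-n}|\xi|$ and $t=|\theta+l|$, (5) shows that it multiplies $\Omega|h|$ by at most $e^{-\lambda\Gamma}$, where
$$\Gamma=t-\theta-\tfrac13\big(L(t)-L(\theta)\big).$$
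For $l=-1$, (6) gives $\Gamma=0$. For the other branches we use $\Gamma\ge(2t+\theta-2)/3$. For an integer $j\ge1$, this is at least $\frac14+\frac23(j-1)$ when $t=j+\theta$, and at least $\frac12+\frac23(j-1)$ when $t=j+1-\theta$. The norms of the branches therefore sum to at most
$$1+\frac{\varepsilon+\varepsilon^2}{1-e^{-2\lambda/3}}\le K.\qquad∎$$

Now let $f\in H^r$ with $0\le r\le\sigma_-$. By (5), $|\hat v_0(\xi+l)|\le e^{-\lambda(|l|-1)}|\hat f(\xi)|$ for $\xi\in D_0$, so $\|f_1\|_{H^r}\le C\|f\|_{H^r}$. For $n\ge1$ write
$$\hat f_n=\hat f_1\,1_{D_n\cup D_{n+1}\cup\cdots}+a_n .$$
Then $a_1=0$ and $a_{n+1}=a_n1_{\mathbb R\setminus D_n}-\mathcal A_nh_n$. Lemma 3.1 gives
$$\|a_{n+1}\|_*\le K\big(\|a_n\|_*+\|\Omega\hat f_1\|_{L^2(D_n)}\big).$$
Since $a_J$ vanishes on $D_0\cup\dots\cup D_{J-1}$,
$$\|a_J\|\le2^{-\sigma_0(J-2)}\|a_J\|_*\le C\sum_{n=1}^{J-1}(K2^{-\sigma_0})^{J-n}\,2^{-rn}\|f\|_{H^r}.$$
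As $K<2^{2\varepsilon}$, we have $K2^{-\sigma_0}<2^{-r}$, so the right side is at most $C2^{-rJ}\|f\|_{H^r}$. The other part of $\hat f_J$ obeys the same bound. This establishes the first half of (1).

**Theorem 3.1** *Assume (2) and let $0\le r\le\sigma_-$. For every $f\in H^r(\mathbb R)$,*
$$E_J(f)\le\|f_J\|\le C2^{-rJ}\|f\|_{H^r}.$$

### 3.3 Finite Networks

**Corollary 3.1** *Assume (2), let $0\le r\le\sigma_-$, and let $I$ be a bounded interval. Every $f\in H^r(I)$ is within $C2^{-rJ}\|f\|_{H^r(I)}$ in $L^2(I)$ of a combination of at most $|I|2^J+CJ^2$ neurons $s(2^nx-m)$, $0\le n<J$. Here $C$ may depend on $I$.*

*Proof.* Extend $f$ boundedly to a periodic $H^r$ function of integer period $P>|I|$. Apply the algorithm to its Fourier coefficients, which are indexed by $P^{-1}\mathbb Z$, assigning no aliases to $\xi=0$. Integer shifts preserve counting measure on this set, so Section 3.2 applies unchanged.

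Let $\varphi(x)=s(x)-s(x-1)$. Its transform is a constant multiple of $(1-e^{-2\pi i\xi})w(\xi)$ and is bounded away from zero on $D_0$. Poisson summation gives
$$v_n(x)=\sum_md_{mn}\varphi(2^nx-m),\qquad d_{mn}=\sum_{\xi\in D_n\cap P^{-1}\mathbb Z}\frac{\hat f_n(\xi)\,e^{2\pi im2^{-n}\xi}}{\hat\varphi(2^{-n}\xi)}.$$
Thus $|d_{mn}|\le C2^{n/2}\|f\|_{H^r(I)}$. Discard the terms with $\operatorname{dist}(m,2^nI)>C'J$. Since $\varphi$ decays exponentially, for large $C'$ this changes the output on $I$ by at most $C2^{-rJ}\|f\|_{H^r(I)}$. At dilation $n$ there remain $2^n|I|+O(J)$ neurons. ∎

## 4 Limits on the Cancellation of Aliasing

Least squares might be expected to do much better than the algorithm above, which uses only half of the freedom in each later dilation. To rule this out we construct functions orthogonal to $V_J$ with substantial low-frequency content. The construction is modelled on the product formula for scaling functions, and the norm estimate on the transfer operators used to study their regularity. The frequency $1/3$ is prominent in that theory as well [3, Chapter 7].

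### 4.1 Functions Orthogonal to the Network

We seek even real functions $F_J$ on $\mathbb R\setminus\frac12\mathbb Z$, of bounded support and equal to 1 for $|\xi|<\frac12$, such that
$$\sum_lF_J(\xi+2^nl)\,w(2^{-n}\xi+l)=0,\qquad0\le n<J. \tag{7}$$
Every point of the domain is uniquely $\pm(\theta+l)$ with $0<\theta<\frac12$ and $l\in\mathbb Z$. Write
$$\theta'=\theta/2,\qquad\theta''=(1-\theta)/2,\qquad\zeta=\zeta(\theta)=e^{-\lambda(1-2\theta)}.$$
Let $F_0$ be the indicator of $|\xi|<\frac12$. With $c_J(\theta)$ to be chosen, set
$$F_{J+1}(\theta+2l)=F_J(\theta'+l),\qquad F_{J+1}(\theta-1-2l)=c_J(\theta)F_J(\theta''+l). \tag{8}$$
Thus $F_{J+1}(\xi)$ is $F_J(\xi/2)$ times a 2-periodic function. If $F_J$ satisfies (7), then $F_{J+1}$ automatically satisfies the equations for $1\le n\le J$. Only $n=0$ remains.

For $j\ge0$ define
$$B_j(\theta)=\sum_lF_J(\theta+l)\,\frac{w(2^j(\theta+l))}{w(2^j\theta)},$$
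and let $B_j^+$ be the same expression for $F_{J+1}$. Since $w$ is odd, (8) gives
$$B_j^+(\theta)=B_{j+1}(\theta')-c_J(\theta)\,\frac{w(2^j(1-\theta))}{w(2^j\theta)}\,B_{j+1}(\theta''). \tag{9}$$
The remaining equation is $B_0^+=0$, so we take
$$c_J(\theta)=\frac{w(\theta)}{w(1-\theta)}\,\frac{B_1(\theta')}{B_1(\theta'')}. \tag{10}$$
With $Q_j=B_j/B_1$, the recursion becomes
$$B_j^+(\theta)=B_{j+1}(\theta')-\rho_j(\theta)B_1(\theta')Q_{j+1}(\theta''),\qquad \rho_j(\theta)=\frac{w(\theta)\,w(2^j(1-\theta))}{w(1-\theta)\,w(2^j\theta)}. \tag{11}$$

The difficulty is the denominator in (10). As $\theta\to\frac12$ the two terms of (11) cancel, so $B_1$ is not bounded away from zero. We control this cancellation by passing to the complex square
$$U=\{\theta:\ |\operatorname{Im}\theta|<\min(\operatorname{Re}\theta,\tfrac12-\operatorname{Re}\theta)\},\qquad U_0=\{\theta\in U:\operatorname{Re}\theta\le\tfrac38\}.$$
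If $\theta\in U$, then $\theta'\in U_0$, $\theta''\in U$ and $|\zeta|<1$. If also $\operatorname{Re}\theta\ge\frac14$, then $\theta''\in U_0$. In Appendix A.1 we verify that, for $j\ge1$, $\rho_j$ is holomorphic on $U$ and satisfies there
$$|\rho_j|\le(1.01\varepsilon)^j\ \text{ if }\operatorname{Re}\theta\le\tfrac38,\qquad|\rho_j|\le(1.01\varepsilon^2)^j\ \text{ if }\operatorname{Re}\theta\le\tfrac14, \tag{12}$$
$$|1-\rho_1|\ge0.99(1-|\zeta|),\qquad|1-\rho_j|\le4^j|1-\rho_1|. \tag{13}$$

**Lemma 4.1** *The construction can be continued for all $J$. At every stage the functions $B_j$, $j\ge1$, extend holomorphically to $U$ and satisfy*

*(a) $|B_j-1|\le(2\varepsilon)^j$ on $U_0$;*

*(b) $|B_1|\ge0.9(1-|\zeta|)$ and $|Q_j|\le2\cdot4^j$ on $U$.*

*Proof.* For $J=0$ every $B_j$ equals 1. Assume the assertions at stage $J$. Then $B_1$ has no zeros in $U$, so (10) is defined and (11) extends $B_j^+$ holomorphically. By (a),
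$$0.985\le|B_1|\le1.015,\qquad|Q_j-1|\le0.02\quad(j\ge2)\qquad\text{on }U_0. \tag{14}$$

*Case 1: $\theta\in U_0$.* We claim that $|\rho_j(\theta)Q_{j+1}(\theta'')|\le1.02(1.01\varepsilon)^j$. For $\operatorname{Re}\theta\ge\frac14$ this follows from (12) and (14). For $\operatorname{Re}\theta<\frac14$, (12) and (b) give the smaller bound $8(4\varepsilon)^j(1.01\varepsilon)^j$. Hence
$$|B_j^+(\theta)-1|\le(2\varepsilon)^{j+1}+1.04(1.01\varepsilon)^j\le(2\varepsilon)^j.$$
This is (a) at stage $J+1$, and it implies (b) on $U_0$.

*Case 2: $\operatorname{Re}\theta>\frac38$.* Put $z=(1-2\theta)/4$ and $t=\operatorname{Re}(1-2\theta)\in(0,\frac14)$. Then $\theta'=\frac14-z$, $\theta''=\frac14+z$, and $|z|\le\sqrt2\,t/4<\frac18$. The disc of radius $\frac18$ about $\frac14$ lies in $U_0$. Therefore
$$\Delta_j(z)=Q_{j+1}(\tfrac14-z)-Q_{j+1}(\tfrac14+z)$$
is holomorphic and bounded by $0.04$ for $|z|<\frac18$, and it vanishes at $0$. The Schwarz lemma gives $|\Delta_j(z)|\le0.32|z|\le0.114\,t$. By (13) and concavity,
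$$|1-\rho_1|\ge0.99(1-e^{-\lambda t})\ge0.99\cdot4t(1-\varepsilon)\ge3.9\,t.$$
So $|\Delta_j(z)|\le0.03|1-\rho_1|$. Now rewrite (11) as
$$B_j^+(\theta)=B_1(\theta')\big[\Delta_j(z)+(1-\rho_j(\theta))\,Q_{j+1}(\theta'')\big].$$
By (13) and (14),
$$|B_1^+(\theta)|\ge0.95\,|B_1(\theta')|\,|1-\rho_1|,\qquad|B_j^+(\theta)|\le(0.03+1.02\cdot4^j)\,|B_1(\theta')|\,|1-\rho_1|.$$
Both parts of (b) follow, since $0.95\cdot0.985\cdot0.99>0.9$. ∎

On $(0,\frac12)$, $B_1$ is real, continuous and nonzero, and it is close to 1 on $(0,\frac38]$. It is therefore positive. Hence $c_J>0$ and $F_J\ge0$.

### 4.2 Growth of the Norm

Let $N_J(\theta)=\sum_lF_J(\theta+l)^2\ge1$ for $0<\theta<\frac12$. By (8),
$$N_0=1,\qquad N_{J+1}(\theta)=N_J(\theta')+c_J(\theta)^2N_J(\theta''). \tag{15}$$
We have $\zeta\,w(\theta)/w(1-\theta)\le(1-e^{-2\lambda\theta})^{-1}$ and $\zeta(\theta'')=e^{-\lambda\theta}$. So (10) and Lemma 4.1 give
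$$\zeta|c_J|\le\frac{1+2\varepsilon}{(1-2\varepsilon)(1-\varepsilon^2)}\quad(\theta\ge\tfrac14),\qquad\zeta|c_J|\le\frac{1.015}{0.9\,(1-e^{-\lambda\theta})^2}\quad(\theta<\tfrac14).$$
Consequently $(\zeta c_J)^2\le\beta(\theta)$, where
$$\beta(\theta)=1+9\varepsilon\quad(\theta\ge\tfrac14),\qquad\beta(\theta)=1.3\,(1-e^{-\lambda\theta})^{-4}\quad(\theta<\tfrac14).$$
Put $\tilde N_J(\theta)=e^{-2\lambda J/3+8\lambda\theta/3}N_J(\theta)$. Then (15) yields
$$\tilde N_{J+1}(\theta)\le\zeta^{2/3}\tilde N_J(\theta')+\beta(\theta)\tilde N_J(\theta'').$$
Appendix A.2 gives an explicit function $M:(0,\frac12)\to[1,\infty)$ such that
$$\zeta^{2/3}M(\theta')+\beta(\theta)M(\theta'')\le(1+5\delta)M(\theta). \tag{16}$$
Since $\tilde N_0\le e^{4\lambda/3}M$, induction gives $\tilde N_J\le e^{4\lambda/3}(1+5\delta)^JM$. Using $1+5\delta\le2^{8\delta}$, we obtain
$$N_J(\theta)\le e^{4\lambda/3}M(\theta)\,2^{2\sigma_+J}. \tag{17}$$

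**Theorem 4.1** *Assume (2). Let $f\in L^2(\mathbb R)$, and suppose either that $\hat f$ vanishes outside $D_0$, or that $\hat f\ge0$. Then for all $J$,*
$$E_J(f)\ge2^{-\sigma_+J}\,e^{-2\lambda/3}\left(\int_{D_0}\frac{|\hat f(\xi)|^2}{M(|\xi|)}\,d\xi\right)^{1/2}.$$
*The right side is positive unless $\hat f=0$ almost everywhere on $D_0$.*

*Proof.* Define $g\in L^2$ by
$$\hat g(\xi+l)=\hat f(\xi)\,F_J(\xi+l)/N_J(|\xi|),\qquad\xi\in D_0,\ l\in\mathbb Z.$$
Thus $\hat g$ is $F_J$ times a 1-periodic function. For $v\in W_n$, $0\le n<J$, the $2^n$-periodization of the integrable function $\hat v\,\overline{\hat g}$ vanishes by (4) and (7). Hence $g\perp V_J$. Moreover,
$$\|g\|^2=\int_{D_0}\frac{|\hat f(\xi)|^2}{N_J(|\xi|)}\,d\xi,\qquad\langle f,g\rangle=\int_{D_0}\frac{\overline{\hat f(\xi)}}{N_J(|\xi|)}\sum_l\hat f(\xi+l)F_J(\xi+l)\,d\xi .$$
The term $l=0$ contributes $\|g\|^2$. Under either hypothesis the other terms are nonnegative. So $E_J(f)\|g\|\ge\langle f,g\rangle\ge\|g\|^2$, and (17) completes the proof. ∎

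A function with spectrum in $D_0$ belongs to every $H^r$. Theorems 3.1 and 4.1 therefore give our main result.

**Theorem 4.2** *If $2/b$ is an integer and $qb\le1$, the approximation order satisfies (1). In particular, $9.47<\sigma<9.65$ for $q=2$, $b=1/2$.*

The convergence remains at best algebraic under weaker assumptions.

**Corollary 4.1** *Let $q>0$ be arbitrary and let $b>0$ be rational. For every nonzero bandlimited $f\in L^2(\mathbb R)$ there are $\kappa>0$ and $r<\infty$ such that $E_J(f)\ge\kappa2^{-rJ}$ for all $J$.*

*Proof.* In the original units, replace $b$ by $b/p$ with $p$ a positive integer. This only enlarges $V_J$. Choose $p$ so that (2) holds for $b/p$ and the spectrum of $f$ lies in $|\omega|<\pi p/b$. Then apply Theorem 4.1. ∎

**Remark:** The bound also holds for sinusoids. Let $\theta\in(0,\frac12)$ be rational. By (7), the trigonometric polynomial $\sum_lF_J(\theta+l)e^{2\pi i(\theta+l)x}$ integrates to zero against every $\psi_{mn}$ with $0\le n<J$. Its mean square is $N_J(\theta)$, and its mean product with $\cos2\pi\theta x$ is $\frac12$. So every network with these dilations and with weights periodic in $m$ has root mean square error at least $\frac12N_J(\theta)^{-1/2}$ on $\cos2\pi\theta x$.

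### 4.3 Networks of Gaussians

**Theorem 4.3** *Let $\lambda\ge2\pi^2$, and replace $\psi$ by $e^{-\pi^2x^2/\lambda}$, with translation stepsize 1. Then Theorem 3.1, the first case of Theorem 4.1, the preceding remark, and the estimate (1) remain valid.*

*Proof.* Now (4) holds with $w(\xi)=e^{-\lambda\xi^2}$. Inequality (5) holds because $t+\theta\ge1$, so Sections 3.1 and 3.2 are unchanged.

Since $w$ is even, the minus sign in (9) becomes a plus sign. We change the sign of $c_J$ in (10) and recover (11), with
$$\rho_j=\zeta^{4^j-1}=\rho_1^{(4^j-1)/3}.$$
This satisfies (12) and (13). Finally $\zeta\,w(\theta)/w(1-\theta)=1$. Thus Lemma 4.1 and (17) hold as before. Only the positivity of $F_J$ is lost, and it was used only in the case $\hat f\ge0$. ∎

The Gaussian $e^{-x^2/2}$ of [6, 8] has $\lambda=2\pi^2$. For a sinusoid of positive frequency below the Nyquist frequency of the coarsest grid, the error of the scheme in [8] after $J$ levels is therefore at least a constant times $2^{-9.65J}$. The same is true of interpolation and least squares on those grids.

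## 5 Conclusions and Discussion

Under (2), the convergence rate of a dyadic sigmoid wavelet network is governed by the single product $qb$. Although the wavelet has only one vanishing moment, the order can be made as large as desired. It is always finite, because the cancellation of aliasing is limited to a factor of about $e^{-\lambda/3}$ per dilation. For the standard logistic function with integer biases, the order is not an integer.

This gives a criterion for the translation stepsize beyond the frame condition. For large $r$, the full rate on $H^r$ requires $qb$ to be at most about $9.49/r$, and that is also sufficient. It also shows how much depends on the weights. The frame expansion gives order at most two, while a linear octave-by-octave rule comes within $2\varepsilon+4\delta$ of the order of least squares.

We have not located $\sigma$ within the interval (1). Our lower bounds on the error assume a fixed coarsest dilation, and measure the error on the whole line or over a period. They do not cover a bounded interval with unrestricted neurons outside it. The sharp order for nonintegral $2/b$, for $qb>1$, and for other dilation stepsizes remains open.

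## Appendix

## A Elementary Estimates

### A.1 Proof of (12) and (13)

The duplication formula for $\sinh$ gives $\rho_j=\prod_{\nu=0}^{j-1}\gamma_\nu$, where
$$\gamma_\nu=\frac{\cosh(2^\nu\lambda\theta)}{\cosh(2^\nu\lambda(1-\theta))}=\frac{\zeta^{2^\nu}+u_\nu}{1+u_\nu\zeta^{2^\nu}},\qquad u_\nu=e^{-2^\nu\lambda}\le\varepsilon^4 .$$
On $U$ we have $|\zeta|<1$. So $\gamma_\nu$ is holomorphic, $|\gamma_\nu|<1$, and
$$|\gamma_\nu|\le\frac{|\zeta|+\varepsilon^4}{1-\varepsilon^4}.$$
Since $|\zeta|\le\varepsilon$ for $\operatorname{Re}\theta\le\frac38$ and $|\zeta|\le\varepsilon^2$ for $\operatorname{Re}\theta\le\frac14$, this proves (12). Next,
$$1-\gamma_\nu=\frac{(1-u_\nu)(1-\zeta^{2^\nu})}{1+u_\nu\zeta^{2^\nu}}.$$
Hence $|1-\rho_1|\ge0.99|1-\zeta|$ and $|1-\gamma_\nu|\le2^\nu|1-\zeta|$. It follows that
$$|1-\rho_j|\le\sum_{\nu<j}|1-\gamma_\nu|\le2^j|1-\zeta|\le4^j|1-\rho_1|,$$
which proves (13).

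### A.2 Proof of (16)

Define
$$M(\theta)=1+3\zeta^{2/3}\quad(\theta\ge\tfrac14),\qquad M(\theta)=\beta(\theta)\big(1+3e^{-2\lambda\theta/3}\big)\quad(\theta<\tfrac14).$$
Since $\theta''>\frac14$, we always have $M(\theta'')=1+3e^{-2\lambda\theta/3}$.

Suppose $\theta<\frac14$. Then the second term of (16) equals $M(\theta)$. Also $\beta(\theta')=(1+e^{-\lambda\theta/2})^4\beta(\theta)\le16\beta(\theta)$, so $M(\theta')\le64M(\theta)$. As $\zeta^{2/3}\le\delta^2$, the first term is at most $64\delta^2M(\theta)\le5\delta M(\theta)$.

Suppose $\theta\ge\frac14$. Then $\frac18\le\theta'<\frac14$, and
$$M(\theta')\le1.3\,(1-e^{-\lambda/8})^{-4}(1+3e^{-\lambda/12})\le1.3\cdot1.43\cdot1.58<3 .$$
Since $\varepsilon=\delta e^{-\lambda/12}\le0.194\,\delta$,
$$\beta(\theta)M(\theta'')\le(1+9\varepsilon)(1+3\delta)\le1+5\delta .$$
The left side of (16) is therefore at most $3\zeta^{2/3}+1+5\delta\le(1+5\delta)M(\theta)$.
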